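\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Coordinators for Discrete-Event Systems:\\
Multilevel Design at Bounded Width and\\ Tight Approximability under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we study the choice of coordinators in coordination control, for a specification given by a deterministic generator. Every coordinator event set determines a unique finest grouping of the subsystems for which the specification is conditionally decomposable, and we compute this grouping in polynomial time. For every fixed $w$, this leads to a polynomial algorithm that decides whether the subsystems can be organized into a tree of coordinators with at most $w$ events each, and constructs such a tree with the fewest levels. Neither the groups nor the tree are given in advance. When the size is not bounded, we determine how well the smallest coordinator can be approximated. For $m$ events, the ratio $\lceil \eps m/\log m\rceil$ is achievable in polynomial time for every fixed $\eps>0$. Under the Exponential Time Hypothesis (ETH), no ratio $o(m/\log m)$ is achievable, even for two subsystems and a finite prefix-closed specification.
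\end{abstract}
\begin{keywordname}
Discrete-event systems, supervisory control, coordination control, conditional decomposability, multilevel architectures, approximation.
\end{keywordname}

\section{Introduction}
In this paper, we study the choice of coordinators in supervisory control of distributed discrete-event systems. Such a system is a synchronous product of subsystems, and a global specification usually cannot be enforced by supervisors that see only their own subsystems. In the architecture of Komenda and van Schuppen~\cite{KvS08}, a coordinator makes a selected set of events available to all of them. This set must be large enough to make the specification conditionally decomposable. It should also be small, since each of its events has to be communicated and enters every local synthesis problem.

Komenda, Masopust, and van Schuppen~\cite{KMS13} single out the size of the coordinator as the principal optimization problem of the approach. By a reduction from set cover, they prove that minimizing the number of its events is NP-hard. Their paper leaves two questions. The first is how good an event set can be found efficiently. The extension algorithm of~\cite{KMS12} comes with no approximation guarantee, while the set cover reduction leaves room for a logarithmic ratio. The second question arises in their conclusion. One coordinator is of little use for many subsystems, which should rather be divided into groups with coordinators on several levels. One then has to find the groups, the hierarchy, and the event sets together.

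Multilevel coordination has since been developed for a grouping supplied by the designer~\cite{KM14,KMS15}. Goorden et al.~\cite{Goorden} obtain a grouping by clustering a dependency matrix, and supervisor localization~\cite{CW10} derives a communication structure from a monolithic supervisor. Neither method guarantees a smallest result. Lin et al.~\cite{LMWS} simplify the verification of decomposability for a given distribution of events. We are not aware of an earlier polynomial algorithm that finds an optimal architecture from the specification language, or of matching bounds on the approximation of the smallest coordinator.

We answer both questions for a specification given by a deterministic generator. Section~\ref{sec:prelim} introduces the notation and the rules for combining decompositions. Section~\ref{sec:groups} shows that the finest grouping allowed by a given event set can be computed in polynomial time (Theorem~\ref{thm:atoms}). Section~\ref{sec:trees} finds a tree of coordinators with the fewest levels among all trees whose event sets come from a given list (Theorem~\ref{thm:trees}). This is polynomial for every fixed bound on the number of events per coordinator, with no bound on the number of subsystems, coordinators, or levels. Section~\ref{sec:approx} proves that, under ETH, the best approximation ratio achievable in polynomial time has order $m/\log m$, where $m$ is the number of events (Theorem~\ref{thm:ratio}). Under the same hypothesis, one cannot even tell a specification that needs slightly more than logarithmically many coordinator events from one that needs almost all events of a subsystem (Theorem~\ref{thm:gap}). Section~\ref{sec:conclusion} discusses what remains open.

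Several ideas come from other areas. The rules of Section~\ref{sec:prelim} are language versions of rules for multivalued dependencies in databases~\cite{BFH}, and Section~\ref{sec:groups} is related to the disjoint decomposition of decision diagrams~\cite{BD97}. The dynamic program of Section~\ref{sec:trees} follows the pattern of Arnborg et al.~\cite{ACP} for treewidth, which has also been used with probabilistic independence tests~\cite{NB04,CG07}. The upper bound of Section~\ref{sec:approx} uses the partitioning method of Halld\'orsson~\cite{Hall}. The lower bound combines the hashing construction of Marx~\cite{Marx}, the use of dispersers for monotone minimization due to Umans~\cite{Umans}, and the extractors of Zuckerman~\cite{Zuck}.

\section{Preliminaries and definitions}\label{sec:prelim}
We use the standard notions of supervisory control~\cite{CL08}. A {\em generator\/} is a deterministic finite automaton with a partial transition function. The prefix closure of a language $M$ is denoted by $\overline M$, the natural projection to an event set $X$ by $P_X$, and the synchronous product by $\parallel$. If $M=M_1\parallel M_2$ for languages $M_1$ over $X$ and $M_2$ over $Y$, then $P_X(M)\subseteq M_1$ and $P_Y(M)\subseteq M_2$, and hence $M=P_X(M)\parallel P_Y(M)$. Logarithms are binary.

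The subsystems are indexed by $I=\{1,\ldots,n\}$, $n\ge2$, and have event sets $\Sigma_i$. A {\em group\/} is a subset $C$ of $I$, and $\Sigma_C=\bigcup_{i\in C}\Sigma_i$. Let $\Sigma=\Sigma_I$ and $m=|\Sigma|\ge2$. An event is {\em shared\/} if it belongs to at least two subsystems, and {\em private\/} otherwise. The specification is a nonempty language $K\subseteq\Sigma^*$. The input of our algorithms consists of the sets $\Sigma_i$ and a generator with $N$ states marking $K$.

\begin{definition}\label{def:sep}
A set $\Gamma\subseteq\Sigma$ {\em separates\/} a group $C$ if $\Sigma_C\cap\Sigma_{I\setminus C}\subseteq\Gamma$ and
\begin{equation}\label{eq:cd}
  M=P_{\Sigma_C\cup\Gamma}(M)\parallel P_{\Sigma_{I\setminus C}\cup\Gamma}(M)
\end{equation}
for both $M=K$ and $M=\overline K$. It is {\em admissible\/} if it separates every group $\{i\}$. The least number of private events in an admissible set is denoted by $\opt(K)$.
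\end{definition}

A set $\Gamma$ is admissible if and only if it contains all shared events and $K$ and $\overline K$ are conditionally decomposable, that is, they are the products of their projections to the sets $\Sigma_i\cup\Gamma$; see~\cite{KMS12} or Proposition~\ref{prop:sound} below. This is the requirement on the coordinator event set in~\cite{KMS13}. Our results on computing event sets and trees hold, with the same proofs, if~(\ref{eq:cd}) is required for only one of the two languages.

It is convenient to place words on a common time axis. A {\em dated word\/} is a finite subset of $\mathbb Q\times\Sigma$. It spells a word when its elements are read by increasing date, with ties broken by a fixed order of $\Sigma$. We write $u\in M$ if the word spelled by $u$ is in $M$. Two dated words {\em agree on\/} $X$ if they have the same elements in $\mathbb Q\times X$. By $u[C\leftarrow v]$ we denote the dated word that agrees with $v$ on $\Sigma_C$ and with $u$ on $\Sigma\setminus\Sigma_C$.

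Suppose that the dates in $z$ are distinct and that $P_X(z)\in P_X(M)$. Then some dated word in $M$ agrees with $z$ on $X$. Indeed, take a word of $M$ with this projection, copy the dates of its letters from $X$, and give intermediate dates to its other letters. We call the result a {\em lift\/} of $z$ from $X$.

\begin{lemma}\label{lem:exchange}
Let $\Sigma_C\cap\Sigma_{I\setminus C}\subseteq\Gamma$. A language $M$ satisfies~(\ref{eq:cd}) if and only if $u[C\leftarrow v]\in M$ for all dated words $u,v\in M$ that agree on $\Gamma$.
\end{lemma}
\begin{proof}
If $u$ and $v$ agree on $\Gamma$, then $u[C\leftarrow v]$ agrees with $v$ on $\Sigma_C\cup\Gamma$ and with $u$ on $\Sigma_{I\setminus C}\cup\Gamma$. This proves necessity. Conversely, give distinct dates to the letters of a word $z$ from the right-hand side of~(\ref{eq:cd}). Let $v$ be its lift from $\Sigma_C\cup\Gamma$ and $u$ its lift from $\Sigma_{I\setminus C}\cup\Gamma$. These agree on $\Gamma$, so $z=u[C\leftarrow v]\in M$. The other inclusion in~(\ref{eq:cd}) always holds.
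\qed\end{proof}

\begin{lemma}\label{lem:rules}
Let $\Gamma$ separate $C$.
\begin{enumerate}
\item Every superset of $\Gamma$ separates both $C$ and $I\setminus C$.
\item If $\Delta$ separates $D$ and $\Gamma\cap\Sigma_D\subseteq\Delta$, then $\Delta$ separates $C\cap D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:exchange} and the symmetry of Definition~\ref{def:sep}.

For the second, consider an event of $\Sigma_{C\cap D}\cap\Sigma_j$ with $j\notin C\cap D$. If $j\notin D$, it belongs to $\Delta$. If $j\notin C$, it belongs to $\Gamma\cap\Sigma_D\subseteq\Delta$.

Now let $M\in\{K,\overline K\}$, and let $u,v\in M$ agree on $\Delta$. Then $v'=u[D\leftarrow v]$ is in $M$. It agrees with $u$ on $\Gamma$, because $\Gamma\cap\Sigma_D\subseteq\Delta$. Hence $u[C\leftarrow v']\in M$. This dated word agrees with $v$ on $\Sigma_C\cap\Sigma_D$ and with $u$ elsewhere. An event of $(\Sigma_C\cap\Sigma_D)\setminus\Sigma_{C\cap D}$ belongs to a subsystem outside $D$, so it lies in $\Delta$, where $u$ and $v$ agree. Therefore $u[C\cap D\leftarrow v]=u[C\leftarrow v']\in M$.
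\qed\end{proof}

The next test is essentially that of~\cite{KMS12}. We include it because we need its counterexamples.

\begin{lemma}\label{lem:test}
Let $\Sigma_C\cap\Sigma_{I\setminus C}\subseteq\Gamma$ and $M\in\{K,\overline K\}$. In polynomial time, one can either confirm~(\ref{eq:cd}) or find $u,v\in M$ that agree on $\Gamma$ and satisfy $u[C\leftarrow v]\notin M$.
\end{lemma}
\begin{proof}
Complete a generator for $M$ by a sink state and run three copies of it, reading $u$, $v$, and $u[C\leftarrow v]$, respectively. An event of $\Gamma$ advances all three copies. An event of $\Sigma_C\setminus\Gamma$ advances either the first copy alone or the other two. Any other event advances either the second copy alone or the other two. The required dated words exist if and only if a triple of states is reachable in which exactly the first two are marked. A shortest path to such a triple has fewer than $(N+1)^3$ steps, and the step numbers serve as dates.
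\qed\end{proof}

\begin{remark}
By Lemmas~\ref{lem:rules} and~\ref{lem:test}, an admissible set that is minimal with respect to inclusion can be found in polynomial time by deleting events from $\Sigma$ one at a time. The hardness proof in~\cite{KMS13} concerns minimum cardinality, although set inclusion is also mentioned there. We always minimize cardinality.
\end{remark}

\section{The finest grouping of subsystems}\label{sec:groups}
By Lemma~\ref{lem:rules} with $\Delta=\Gamma$, the groups separated by $\Gamma$ are closed under complement and intersection. The minimal nonempty ones therefore form a partition of $I$. We call them the {\em atoms\/} of $\Gamma$. A group is separated by $\Gamma$ if and only if it is a union of atoms.

There are exponentially many groups to which Lemma~\ref{lem:test} could be applied, and the projections to pairs of subsystems do not determine the atoms.

\begin{example}
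Let $\Sigma_i=\{a_i,g\}$, for $i=1,2,3$, let $\Gamma=\{g\}$, and let $K$ consist of the words $a_1^{x_1}ga_2^{x_2}ga_3^{x_3}g$ with $x_i\in\{0,1\}$ and $x_1+x_2+x_3$ even. The projection of $K$ to any two subsystems is conditionally decomposable. However, exchanging the behavior of one subsystem can change the parity, so the only atom is $I$.
\hfill$\triangleleft$
\end{example}

We show that one counterexample always identifies two groups that have to be merged.

\begin{theorem}\label{thm:atoms}
The atoms of a given set $\Gamma\subseteq\Sigma$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
We maintain a partition of $I$ into {\em blocks}, each contained in an atom. Initially, the blocks are the connected components of the graph that joins two subsystems if they share an event outside $\Gamma$. Blocks are only ever merged. Thus, every event outside $\Gamma$ belongs to $\Sigma_B$ for exactly one block $B$, called its {\em owner}.

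If $\Gamma$ separates every block, then the blocks are the atoms. Otherwise, Lemma~\ref{lem:test} gives a block $B_0$, a language $M\in\{K,\overline K\}$, and dated words $u,v\in M$ that agree on $\Gamma$ and satisfy $u[B_0\leftarrow v]\notin M$. It is sufficient to find, in polynomial time, two different blocks contained in the same atom, since there can be at most $n-1$ mergers.

Let $e_1,\ldots,e_h$ be the elements of the symmetric difference of $u$ and $v$, in reading order. Their events lie outside $\Gamma$, so each of them has an owner. For $x\in\{0,1\}^h$, let $u_x$ be the symmetric difference of $u$ and $\{e_j\mid x_j=1\}$. Put
\[
  R=\{x\in\{0,1\}^h\mid u_x\in M\}\,,
\]
and let $R_t$ be the set of prefixes of length $t$ of the vectors in $R$. For a union of blocks $C$, let $x[C\leftarrow y]$ take the coordinates owned by blocks of $C$ from $y$, and the other coordinates from $x$. We say that $C$ {\em splits\/} $R_t$ if $x[C\leftarrow y]\in R_t$ for all $x,y\in R_t$. The groups that split $R_t$ are closed under complement and disjoint union.

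All dated words $u_x$ agree on $\Gamma$, and $u_x[C\leftarrow u_y]=u_{x[C\leftarrow y]}$. By Lemma~\ref{lem:exchange}, every atom splits $R$, and hence every $R_t$. On the other hand, $B_0$ does not split $R_h=R$.

Let $t\ge1$ be the least index such that some block does not split $R_t$, and let $A$ be the owner of $e_t$. If all other blocks split $R_t$, then so would $A$. Hence there is a block $B\ne A$ that does not split $R_t$. We claim that $A$ and $B$ lie in the same atom.

Assume that the atom $C$ containing $B$ does not contain $A$, and let $x,y\in R_t$. Since $B$ splits $R_{t-1}$, some $x'\in R_t$ has the same first $t-1$ coordinates as $x[B\leftarrow y]$. Since $C$ splits $R_t$, we have $x[C\leftarrow x']\in R_t$. But $C$ contains $B$ and does not own coordinate $t$, so $x[C\leftarrow x']=x[B\leftarrow y]$. Thus $B$ splits $R_t$, which is a contradiction.

It remains to compute $t$ and $B$. Running the completed generator for $M$ along the time axis gives a layered deterministic automaton for $R$ that reads $x_1,\ldots,x_h$ and has at most $N+1$ states per layer. An automaton for $R_t$ is obtained by marking those states of layer $t$ from which acceptance is possible. Whether a block $B$ splits $R_t$ is a reachability question for three copies of this automaton, reading $x$, $y$, and $x[B\leftarrow y]$. As $h$ is polynomially bounded, all these tests take polynomial time.
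\qed\end{proof}

\section{Multilevel coordination architectures}\label{sec:trees}
In a multilevel architecture, every group is decoupled from the rest of the system by the events that its coordinator has in common with the coordinator above it.

\begin{definition}\label{def:tree}
Consider a finite rooted tree whose leaves are the elements of $I$ and whose inner nodes $\alpha$, the {\em coordinators}, carry event sets $\Gamma_\alpha\subseteq\Sigma$. For a leaf $i$ with parent $\alpha$, put $\Gamma_i=\Sigma_i\cup\Gamma_\alpha$. Let $C_\beta$ be the set of leaves in the subtree of a node $\beta$. The tree is a {\em coordination tree\/} for $K$ if, for every node $\beta$ with parent $\alpha$,
\begin{enumerate}
\item[(T1)] $\Gamma_\alpha\cap\Gamma_\beta$ separates $C_\beta$, and
\item[(T2)] $\Gamma_\alpha\cap\Sigma_{C_\beta}\subseteq\Gamma_\beta$.
\end{enumerate}
It is {\em nested\/} if $\Gamma_\alpha\subseteq\Gamma_\beta$ for all such pairs. Its {\em width\/} is the largest number of events of a coordinator. Its number of {\em levels\/} is the largest number of coordinators on a path from the root to a leaf.
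\end{definition}

Condition (T2) says that if a coordinator uses an event of one of its groups, then the coordinator of that group has the event too. A coordinator may have a single child. Trees with one level are the architectures of~\cite{KMS13}, and nested trees correspond to the top-down decompositions of~\cite{KM14,KMS15}.

\begin{example}
Let $\Sigma_i=\{a_i\}$ and $K=\{a_1a_2\cdots a_n\}$. An admissible set contains $a_i$ or $a_{i+1}$ for every $i<n$, since otherwise these two events can be swapped without changing any local projection. A single coordinator thus needs at least $\lfloor n/2\rfloor$ events. On the other hand, take a path of coordinators $\alpha_1,\ldots,\alpha_{n-1}$ with $\Gamma_{\alpha_i}=\{a_i,a_{i+1}\}$, rooted at $\alpha_1$. Attach leaf $i<n$ to $\alpha_i$ and leaf $n$ to $\alpha_{n-1}$. This is a coordination tree of width two.
\hfill$\triangleleft$
\end{example}

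We first verify that a coordination tree solves the control problem. Let $G$ be a plant over $\Sigma$. For each node $\beta$, let $S_\beta$ be the supervisor that observes $\Gamma_\beta$ and, after an observation $t$, disables exactly those controllable events $a\in\Gamma_\beta$ for which $ta\notin P_{\Gamma_\beta}(\overline K)$. An event is enabled if no supervisor disables it.

\begin{proposition}\label{prop:sound}
For every coordination tree and $M\in\{K,\overline K\}$,
\begin{equation}\label{eq:prod}
  M=\bigparallel_{\beta}P_{\Gamma_\beta}(M)\,,
\end{equation}
where $\beta$ ranges over all nodes. If $K\subseteq L_m(G)$ is controllable with respect to $L(G)$ and $L_m(G)$-closed, then the closed loop of $G$ with the supervisors $S_\beta$ generates $\overline K$ and marks $K$. In particular, it is nonblocking.
\end{proposition}
\begin{proof}
Only one inclusion in~(\ref{eq:prod}) needs a proof. Give distinct dates to a word $z$ of the right-hand side. We show, from the leaves upward, that for every node $\alpha$ some $z_\alpha\in M$ agrees with $z$ on $\Sigma_{C_\alpha}\cup\Gamma_\alpha$.

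For a leaf, take a lift of $z$ from $\Gamma_\alpha$. For a coordinator $\alpha$, start with a lift $u$ of $z$ from $\Gamma_\alpha$ and, for each child $\beta$ in turn, replace $u$ by $u[C_\beta\leftarrow z_\beta]$. A replacement makes $u$ agree with $z$ on $\Sigma_{C_\beta}$ and changes nothing else, so all earlier agreements with $z$ are kept. In particular, $u$ and $z_\beta$ agree on $\Gamma_\alpha\cap\Gamma_\beta$ before the replacement. By (T1) and Lemma~\ref{lem:exchange}, $u$ stays in $M$. At the root we obtain $z\in M$.

Now let $s\in\overline K$ and $sa\in L(G)$. If $a$ is uncontrollable, then $sa\in\overline K$ by controllability. If $a$ is controllable, it is enabled if and only if $P_{\Gamma_\beta}(sa)\in P_{\Gamma_\beta}(\overline K)$ for all $\beta$, which by~(\ref{eq:prod}) means $sa\in\overline K$. Hence the closed loop generates $\overline K$, and it marks $\overline K\cap L_m(G)=K$.
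\qed\end{proof}

We require only that the joint closed loop achieve $K$. The additional inclusions imposed on the individual closed loops in~\cite{KMS13}, which lead to conditional controllability, are not imposed here.

\begin{remark}
Definition~\ref{def:tree} covers every tree in which events are passed along edges. More precisely, assume that~(\ref{eq:prod}) holds for $K$ and $\overline K$ and that the nodes containing any given event form a connected subtree. Then (T2) holds. Moreover, the two sides of the edge from $\alpha$ to $\beta$ have only the events $\Delta=\Gamma_\alpha\cap\Gamma_\beta$ in common, so their event sets are $\Sigma_{C_\beta}\cup\Delta$ and $\Sigma_{I\setminus C_\beta}\cup\Delta$. Collecting the factors of~(\ref{eq:prod}) on each side gives (T1).
\end{remark}

\subsection{Construction of an optimal tree}
We describe the acceptable coordinators by a list, so that different measures of size can be treated at once.

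\begin{problem}[COORDINATION TREE]\label{prob:tree}$ $\\
INSTANCE: Event sets $\Sigma_1,\ldots,\Sigma_n$, a generator for $K$, and a list $\mathcal G$ of subsets of $\Sigma$.\\
TASK: Find a coordination tree with the fewest levels among those whose coordinator event sets all belong to $\mathcal G$, or report that there is none.
\end{problem}

A {\em position\/} is a pair $(\Gamma,A)$, where $\Gamma\in\mathcal G$ and $A$ is an atom of $\Gamma$. A set $\Gamma'\in\mathcal G$ is a {\em successor\/} of this position if $\Gamma\cap\Gamma'$ separates $A$ and $\Gamma\cap\Sigma_A\subseteq\Gamma'$. In that case, $A$ is a union of atoms of $\Gamma'$ by Lemma~\ref{lem:rules}. When a nested tree is sought, we also require $\Gamma\subseteq\Gamma'$.

\begin{algorithm}[Construction of a coordination tree]\label{alg:tree}$ $
\begin{enumerate}
\item Compute all positions and their successors.
\item Let $W_0$ be the set of positions $(\Gamma,A)$ with $|A|=1$.
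\item Obtain $W_{j+1}$ by adding to $W_j$ every position $(\Gamma,A)$ that has a successor $\Gamma'$ with $(\Gamma',A')\in W_j$ for all atoms $A'\subseteq A$ of $\Gamma'$. Record one such successor for each new position. Repeat until nothing is added.
\item Find the least $j$ for which some $\Gamma\in\mathcal G$ has all its positions in $W_j$. If there is no such $j$, report that no tree exists.
\item Create a root with the set $\Gamma$ and expand all its positions. A position $(\Gamma,\{i\})$ is expanded to the leaf $i$. Any other position $(\Gamma,A)$ is expanded to a coordinator carrying the recorded successor $\Gamma'$, below which the positions $(\Gamma',A')$ with $A'\subseteq A$ are expanded.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:trees}
Algorithm~\ref{alg:tree} solves Problem~\ref{prob:tree}, as well as its restriction to nested trees, in time polynomial in $N$, $m$, $n$, and $|\mathcal G|$.
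\end{theorem}
\begin{proof}
There are at most $n|\mathcal G|$ positions. They are computed by Theorem~\ref{thm:atoms}, and their successors by Lemma~\ref{lem:test}. Step~3 stabilizes after at most $n|\mathcal G|$ rounds. The tree of Step~5 has at most $j+1$ levels. The groups of its nodes at any given depth are nonempty and disjoint, so there are at most $n$ such nodes. Hence the running time is polynomial.

The constructed tree satisfies (T1) and (T2) at the leaves by the definition of an atom, and at the other nodes by the definition of a successor. It is nested if the additional requirement on successors is used.

Conversely, consider any coordination tree with coordinator sets from $\mathcal G$. For a coordinator $\alpha$, the groups of its children partition $C_\alpha$. They are separated by $\Gamma_\alpha$, by (T1) and Lemma~\ref{lem:rules}. Thus every atom of $\Gamma_\alpha$ contained in $C_\alpha$ lies in the group of a single child. We prove the following claim by induction on $j$.
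\begin{quote}
If $\beta$ is a child of $\alpha$, the subtree of $\beta$ has at most $j$ levels, and $A\subseteq C_\beta$ is an atom of $\Gamma_\alpha$, then $(\Gamma_\alpha,A)\in W_j$.
\end{quote}
If $\beta$ is a leaf, then $|A|=1$ and the claim holds. Otherwise, let $\Delta=\Gamma_\alpha\cap\Gamma_\beta$. The set $\Gamma_\alpha$ separates $A$, the set $\Delta$ separates $C_\beta$ by (T1), and $\Gamma_\alpha\cap\Sigma_{C_\beta}\subseteq\Delta$ by (T2). The second part of Lemma~\ref{lem:rules} shows that $\Delta$ separates $A\cap C_\beta=A$. Together with (T2), this makes $\Gamma_\beta$ a successor of $(\Gamma_\alpha,A)$, also in the nested sense if the tree is nested. Every atom $A'\subseteq A$ of $\Gamma_\beta$ lies in the group of a child of $\beta$, so $(\Gamma_\beta,A')\in W_{j-1}$ by induction. This proves the claim.

If the given tree has $j+1$ levels, the claim shows that all positions of its root set are in $W_j$. The algorithm therefore returns a tree with at most $j+1$ levels.
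\qed\end{proof}

There are at most $(m+1)^w$ event sets of size at most $w$. Listing them gives the following result.

\begin{corollary}\label{cor:width}
For every fixed $w$, one can decide in polynomial time whether $K$ has a coordination tree of width at most $w$, and construct one with the fewest levels. The same holds for nested trees.
\end{corollary}

Trying $w=0,1,2,\ldots$ yields a tree of the least possible width $w^*$ in time $m^{O(w^*)}$ times a polynomial.

The generators of the projections in~(\ref{eq:prod}) can be exponentially large. As in~\cite{KMS13}, this is prevented by the observer property. Recall that $P_X$ is a {\em $K$-observer\/} if, whenever $s\in\overline K$ and $P_X(s)t\in P_X(K)$, there is a word $y$ with $sy\in K$ and $P_X(y)=t$.

\begin{corollary}\label{cor:observer}
Corollary~\ref{cor:width} remains true if $P_{\Gamma_\alpha}$ is required to be a $K$-observer for every coordinator $\alpha$. In that case, generators with at most $N$ states for all languages $P_{\Gamma_\beta}(K)$, including those at the leaves, can be computed in polynomial time.
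\end{corollary}
\begin{proof}
By Lemma~\ref{lem:wong}, the sets that fail the observer property can be removed from $\mathcal G$ in polynomial time. By the same lemma, it remains to show that the projections at the leaves are observers.

Let $i$ be a leaf whose parent carries $\Gamma$. Put $X=\Sigma_i\cup\Gamma$ and $Y=\Sigma_{I\setminus\{i\}}\cup\Gamma$, so that $X\cap Y=\Gamma$. Let $s\in\overline K$ and $P_X(s)t\in P_X(K)$. Since $P_\Gamma$ is an observer, there is a word $y$ with $sy\in K$ and $P_\Gamma(y)=P_\Gamma(t)$. Hence there is a word $y'$ with $P_X(y')=t$ and $P_Y(y')=P_Y(y)$. Then $sy'\in P_X(K)\parallel P_Y(K)=K$.
\qed\end{proof}

\section{Approximation of the minimal extension}\label{sec:approx}
We now drop the bound on the size of the coordinators. The {\em Exponential Time Hypothesis\/} (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$~\cite{IP01}.

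\begin{theorem}\label{thm:ratio}$ $
\begin{enumerate}
\item For every fixed $\eps>0$, one can compute in polynomial time an admissible set with at most $\lceil\eps m/\log m\rceil\cdot\opt(K)$ private events. One can also compute a nested coordination tree whose width is within the same factor of the least width of a nested tree.
\item Under ETH, no polynomial algorithm approximates $\opt(K)$, the least width of a coordination tree, or the least width of a nested tree within a factor $o(m/\log m)$. This holds even for two subsystems with three shared events and a finite prefix-closed specification.
\end{enumerate}
\end{theorem}

\begin{proof}[of the first part]
Divide $\Sigma$ into at most $t=\lceil\eps^{-1}\log m\rceil$ parts of size at most $\lceil m/t\rceil$. There are at most $2m^{1/\eps}$ unions of parts. For a set $X$, let $\widehat X$ be the union of the parts that meet $X$. Then $X\subseteq\widehat X$ and $|\widehat X|\le\lceil\eps m/\log m\rceil\cdot|X|$.

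Add the shared events to each union of parts, test the result for admissibility, and return a smallest admissible one. If $X$ is the set of private events of an optimal solution, then $\widehat X$ passes the test by Lemma~\ref{lem:rules}.

Similarly, replacing every coordinator set $\Gamma_\alpha$ of a nested tree by $\widehat\Gamma_\alpha$ gives a nested coordination tree. It is thus sufficient to apply Theorem~\ref{thm:trees}, for $w=0,1,\ldots,m$, to the list of all unions of parts with at most $w$ events.
\qed\end{proof}

The second part is proved in two steps. We first show that admissibility can express any monotone formula, and then construct formulas with a large gap.

\subsection{Monotone formulas as specifications}
A {\em monotone formula\/} $F$ over a set $\Lambda$ is built from variables in $\Lambda$ by binary conjunctions and disjunctions, without constants. Its number of nodes is denoted by $|F|$. We write $Z\models F$ if $F$ is true when exactly the variables of $Z\subseteq\Lambda$ are true.

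\begin{lemma}\label{lem:formula}
Let $F$ be a monotone formula over $\Lambda$, let $\Lambda'$ be a disjoint copy of $\Lambda$, and let $\Sigma_1=\Lambda\cup\{0,1,g\}$ and $\Sigma_2=\Lambda'\cup\{0,1,g\}$. One can construct in polynomial time a generator for a finite prefix-closed language $K_F$ with the following property. For $Z\subseteq\Lambda$ and $Z'\subseteq\Lambda'$, the set $\Gamma=\{0,1,g\}\cup Z\cup Z'$ is admissible if and only if $Z\models F$ or $Z'=\Lambda'$. In particular,
\[
  \opt(K_F)=\min\{|Z| \mid Z\models F\}\,.
\]
\end{lemma}
\begin{proof}
Define a finite nonempty language $V(F)$ by $V(e)=\{e\}$, for $e\in\Lambda$, and
\[
  V(F_1\vee F_2)=V(F_1)\,V(F_2)\,,\qquad V(F_1\wedge F_2)=0\,V(F_1)\cup1\,V(F_2)\,.
\]
By induction, $Z\models F$ if and only if every word of $V(F)$ contains a letter of $Z$. Every word of $V(F)$ has length at most $|F|$ and contains a letter of $\Lambda$.

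The language $V(F)$ has a generator with at most $|F|+1$ states and a single marked state, which has no outgoing transitions. For a disjunction, identify the marked state of the first generator with the initial state of the second. For a conjunction, identify the two marked states and add an initial state with transitions under $0$ and $1$.

Let $U$ be the set of words over $\{0,1\}$ of length at most $|F|$, and put
\[
  K_F=\overline{V(F)\,g\ \cup\ U\,g\,\Lambda'}\,.
\]
The product construction gives a generator for $K_F$ with $O(|F|^2)$ states.

If $Z'=\Lambda'$, then $\Sigma_1\cup\Gamma=\Sigma$ and $\Gamma$ is admissible. If $Z\models F$, consider the languages
\[
  M_1=\overline{(V(F)\cup U)\,g}\,,\qquad
  M_2=\overline{(Z\cup\{0,1\})^*g\ \cup\ \{0,1\}^*g\,\Lambda'}
\]
over $\Sigma_1$ and $\Sigma_2\cup Z$, respectively. The words of $M_1\parallel M_2$ without a letter of $\Lambda'$ are exactly the words of $M_1$. Its other words are the words $sgb$, where $b\in\Lambda'$ and $s\in V(F)\cup U$ contains no letter of $Z$, that is, $s\in U$. Hence $K_F=M_1\parallel M_2$, and $\Gamma$ is admissible by Lemma~\ref{lem:rules}.

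Finally, assume that $Z\not\models F$ and $b\in\Lambda'\setminus Z'$. Choose $s\in V(F)$ without a letter of $Z$, and let $s'=P_{\{0,1\}}(s)\in U$. The word $sgb$ is not in $K_F$. However, it has the same projection to $\Sigma_1\cup\Gamma$ as $sg\in K_F$, and the same projection to $\Sigma_2\cup\Gamma$ as $s'gb\in K_F$. Thus $\Gamma$ is not admissible. The last claim follows because $\Lambda\models F$ and $|\Lambda'|=|\Lambda|$.
\qed\end{proof}

\subsection{The lower bound}
Let $0<\rho<1$ and $\lambda=|\Lambda|$. By a {\em $(D,L,\rho)$-disperser\/} we mean a map $E$ that assigns to each $x\in\{0,1\}^\ell$ a nonempty set $E(x)\subseteq\Lambda$ of size at most $D$ so that, for every $Z\subseteq\Lambda$ with $|Z|\le\rho\lambda$, at most $L$ strings $x$ satisfy $E(x)\subseteq Z$.

In the next lemma, a set $Z$ encodes the blocks of a truth assignment through $E$. Even a set of density $\rho$ offers at most $L$ candidates for a block. A short hash value then selects one candidate, and this allows the clauses to be checked separately.

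\begin{lemma}\label{lem:gap}
Let $\varphi$ be a $q$-CNF formula with $k\ell$ variables, $\ell\ge2$, and let $E$ be a map from $\{0,1\}^\ell$ to nonempty subsets of $\Lambda$ of size at most $D$. For an integer $L\ge1$, one can construct a monotone formula $F$ over $\Lambda$ such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, then some $Z\models F$ has $|Z|\le kD$.
\item If $\varphi$ is unsatisfiable and $E$ is a $(D,L,\rho)$-disperser, then every $Z\models F$ has $|Z|>\rho\lambda$.
\end{enumerate}
The construction takes time polynomial in $(\ell L)^k$, $2^{q\ell}$, $\lambda$, and $|\varphi|$, with a degree that does not depend on $k$ or $q$.
\end{lemma}
\begin{proof}
We may assume that $\varphi$ has at least one clause and no empty clause. Divide the variables into $k$ blocks of size $\ell$. We regard an assignment $x_j$ to block $j$ both as a string and as an integer in $[0,2^\ell)$. For a clause $c$, let $J(c)$ be the set of the at most $q$ blocks that it mentions.

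For a prime $p$ and a vector $a\in\{0,\ldots,p-1\}^k$, let $T(c,p,a)$ be the set of tuples $(x_j)_{j\in J(c)}$ that satisfy $c$ and have $x_j\equiv a_j\pmod p$ for all $j\in J(c)$. Define
\[
  F=\bigwedge_{p}\ \bigvee_{a}\ \bigwedge_{c}\ \bigvee_{x\in T(c,p,a)}\ \bigwedge_{j\in J(c)}\ \bigwedge_{e\in E(x_j)} e\,,
\]
where $p$ ranges over the first $\ell L^2$ primes. An empty disjunction is replaced by the conjunction of all variables of $\Lambda$, which is false for every $Z\ne\Lambda$. Since the $t$-th prime is at most $t^2+1$, there are at most $(\ell L)^{8k}$ pairs $(p,a)$. This gives the time bound.

Let $(x_1,\ldots,x_k)$ satisfy $\varphi$, and put $Z=\bigcup_j E(x_j)$. Choosing $a_j=x_j\bmod p$ for each $p$ shows that $Z\models F$.

Now let $E$ be a $(D,L,\rho)$-disperser, and let $Z\models F$ with $|Z|\le\rho\lambda$. The set $X=\{x\mid E(x)\subseteq Z\}$ has at most $L$ elements. The product of their pairwise positive differences is less than $2^{\ell L^2}$, so it has fewer than $\ell L^2$ prime divisors. Hence, for one of our primes $p$, the elements of $X$ have distinct residues modulo $p$.

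As $Z\models F$ and $Z\neq\Lambda$, there is a vector $a$ such that, for every clause $c$, some tuple in $T(c,p,a)$ has all its entries in $X$. The entry for block $j$ is the unique element of $X$ congruent to $a_j$, and so it does not depend on $c$. The tuples therefore combine into an assignment satisfying $\varphi$.
\qed\end{proof}

For two subsystems with $\lambda$ private events each, we always have $\opt(K)\le\lambda$, since one subsystem can report everything to the other. The next theorem shows that it is hard to improve on this centralized solution by any constant fraction.

\begin{theorem}\label{thm:gap}
Assume ETH. Let $0<\rho<1$, and let $f$ be a function with $f(\lambda)/\log\lambda\to\infty$. For two subsystems with three shared events and $\lambda$ private events each, and for finite prefix-closed specifications $K$, no polynomial algorithm distinguishes the case $\opt(K)\le f(\lambda)$ from the case $\opt(K)>\rho\lambda$.
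\end{theorem}
\begin{proof}
Assume that such an algorithm exists, and fix $k\ge2$. Let $\varphi$ be a 3-CNF formula with $\nu$ variables and no repeated clauses. After adding at most $2k^2$ unused variables, we have $\nu=k\ell$ with $\ell$ divisible by $2k$.

Apply Lemma~\ref{lem:zuck} with $\delta=1/k$ and $\eta=(1-\rho)/2$, and keep $\ell/(2k)$ output bits. Put
\[
  \Lambda=\{0,1\}^{\ell/(2k)}\,,\qquad
  E(x)=\{\mathrm{Ext}(x,y)\mid 1\le y\le D\}\,,\qquad
  L=2^{\ell/k}\,.
\]
Then $E$ is a $(D,L,\rho)$-disperser. Indeed, suppose that a set $Z$ with $|Z|\le\rho\lambda$ contains $E(x)$ for more than $L$ strings $x$. On a uniformly chosen such string, the output of $\mathrm{Ext}$ lies in $Z$ with probability one. A uniform element of $\Lambda$ lies in $Z$ with probability at most $\rho$, which contradicts the choice of $\eta$.

Construct $F$ by Lemma~\ref{lem:gap} and $K_F$ by Lemma~\ref{lem:formula}. If $\varphi$ is unsatisfiable, then $\opt(K_F)>\rho\lambda$. If it is satisfiable, then $\opt(K_F)\le kD$. Since $k$ is fixed, $kD=O(\ell)=O(\log\lambda)$, which is at most $f(\lambda)$ for all sufficiently large $\nu$. The assumed algorithm thus decides satisfiability of all sufficiently large formulas.

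We have $(\ell L)^k=\ell^k2^\ell$ and $\lambda\le2^\ell$. Hence the whole computation takes time $2^{d\nu/k}\nu^{O(k)}$, where $d$ depends on the assumed algorithm but not on $k$. As $k$ is arbitrary, this contradicts ETH.
\qed\end{proof}

\begin{proof}[of the second part of Theorem~\ref{thm:ratio}]
Consider the instances of Theorem~\ref{thm:gap}, where $m=2\lambda+3$. With two subsystems, the parent of a leaf carries an admissible set. The least width of a coordination tree, nested or not, is therefore $\opt(K)+3$.

Suppose that one of the three quantities can be approximated within a factor $\psi(m)=o(m/\log m)$. Put $f(\lambda)=\lambda/(2\psi(m))-3$, so that $f(\lambda)/\log\lambda\to\infty$. The returned value is at most $\lambda/2$ if $\opt(K)\le f(\lambda)$, and greater than $\lambda/2$ if $\opt(K)>\lambda/2$. This contradicts Theorem~\ref{thm:gap}.
\qed\end{proof}

\subsection{Algorithms with exponential running time}
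One may still hope to exploit the structure of the generator when more than polynomial time is available. Under a stronger hypothesis, this does not improve the exponential rate of blind guessing. The {\em randomized Strong ETH\/} states that, for every $\gamma<1$, there is a $q$ such that no bounded-error algorithm decides satisfiability of $q$-CNF formulas with $\nu$ variables in time $O(2^{\gamma\nu})$, cf.~\cite{IP01}.

\begin{theorem}\label{thm:seth}
Fix a rational $0<\rho<1$. Consider two subsystems with $\lambda\ge4/\rho^2$ private events each, a specification $K$, and a given integer $r$ with $\opt(K)\le r\le\sqrt\lambda$. The task is to find an admissible set with at most $\rho\lambda$ private events of each subsystem.
\begin{enumerate}
\item Random guessing solves the task with an expected number $O(\rho^{-r})$ of admissibility tests.
\item Under the randomized Strong ETH, for no constant $1\le c<1/\rho$ does a bounded-error algorithm solve it in time $c^r$ times a polynomial in the input size.
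\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\lfloor\rho\lambda\rfloor$ private events of each subsystem uniformly at random, and add the shared events. The result contains a fixed optimal solution, and is then admissible, with probability at least
\[
  (\rho-r/\lambda)^r\ \ge\ \rho^r\bigl(1-1/(\rho\sqrt\lambda)\bigr)^{\sqrt\lambda}\ \ge\ 4^{-1/\rho}\rho^r\,.
\]

For the second claim, assume that such an algorithm exists. Let $\varphi$ be a $q$-CNF formula without repeated clauses and with $\nu=k\ell$ variables, where $k$ is a constant chosen below and $\nu$ is large. Put $D=\lceil\ell/\log(1/\rho)\rceil$ and $r=kD$, and let $\lambda$ be the least power of two with $\lambda\ge r^2$.

For each $x\in\{0,1\}^\ell$ independently, let $E(x)$ consist of $D$ independent uniform samples from a set $\Lambda$ of size $\lambda$. A fixed set $Z$ with $|Z|\le\rho\lambda$ contains $E(x)$ with probability at most $\rho^D\le2^{-\ell}$. It contains $E(x)$ for at least $\lambda$ strings $x$ with probability at most $\binom{2^\ell}{\lambda}2^{-\ell\lambda}\le1/\lambda!$. Thus $E$ is a $(D,\lambda,\rho)$-disperser, except with probability at most $2^\lambda/\lambda!$.

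Construct $F$ with $L=\lambda$, run the algorithm on $K_F$ and $r$ up to its time bound, and accept if its output solves the task. If $\varphi$ is satisfiable, then $\opt(K_F)\le r$, and we accept with the success probability of the algorithm. If $\varphi$ is unsatisfiable and $E$ is a disperser, then the task has no solution by Lemmas~\ref{lem:formula} and~\ref{lem:gap}.

Let $\gamma=\log c/\log(1/\rho)<1$. Then $c^r\le c^k2^{\gamma\nu}$, so the total time is $2^{(\gamma+dq/k)\nu}$ times a polynomial in $\nu$, where $d$ does not depend on $k$ or $q$. For every $q$, we can choose $k$ so large that this is $O(2^{(1+\gamma)\nu/2})$. This contradicts the hypothesis.
\qed\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the difficulty in designing a coordination architecture lies in the choice of the individual event sets. Once the acceptable sets are listed, the groups and the hierarchy can be found in polynomial time. In particular, this solves the multilevel design problem for every fixed width. For unbounded width, the smallest coordinator can be approximated within a factor of order $m/\log m$ and, under ETH, no better.

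All running times refer to a deterministic generator for the whole specification, which can be exponential in the number of subsystems. It remains to identify classes of modular specifications for which the atoms can be computed without constructing this generator. It is also open whether the ratio of Theorem~\ref{thm:ratio} is achievable for trees that need not be nested, and whether its lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.

\appendix
\section{Auxiliary results}
The following published results are used above.

\begin{lemma}[\cite{Wong98,WW04}]\label{lem:wong}
Let $K$ be marked by a generator with $N$ states. Whether $P_X$ is a $K$-observer can be decided in polynomial time. If it is, then a generator for $P_X(K)$ with at most $N$ states can be computed in polynomial time.
\end{lemma}

\begin{lemma}[\cite{Zuck}]\label{lem:zuck}
For all constants $0<\delta,\eta<1$ and all sufficiently large $\ell$, there is a function
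\[
  \mathrm{Ext}:\{0,1\}^\ell\times\{1,\ldots,D\}\to\{0,1\}^\mu\,,\qquad D=O(\ell)\,,\quad \mu\ge\delta\ell/2\,,
\]
computable in time polynomial in $\ell$, with the following property. If $x$ is uniform on a set of at least $2^{\delta\ell}$ strings and $y$ is uniform and independent of $x$, then the distribution of $\mathrm{Ext}(x,y)$ is within total variation distance $\eta$ of the uniform distribution.
\end{lemma}

\end{document}
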